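\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\ess}{\rho_{\mathrm{ess}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\spn}{span}

\title{Lower Bounds for the Parallelized Circumcentered-Reflection Method from Generic and Random Starting Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Parallelized Circumcentered Reflection Method (P-CRM) of Barros, Behling, Guigues and Santos projects a point onto the nonempty intersection of $m$ affine subspaces. Each of its steps is at least as good as a simultaneous projection step with fixed weights. This paper bounds how much better it can be, when the fixed weights are allowed to be arbitrary real numbers.

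Let $\theta$ be below the best rate that fixed weights attain once their $m-1$ slowest modes are removed. We prove that there is a nonempty open set of starting points from which every step of P-CRM leaves more than a fraction $\theta$ of the error. When the initial error has a uniformly random direction, we prove a bound for $\ell$ steps of P-CRM or of any other rule for adapting the weights. With probability at least $1-\exp(-\ell m)$, the relative error is at least $1-\varepsilon$ times the least root-mean-square error of a weight schedule fixed in advance and corrected by a matrix of rank $O(\ell m\varepsilon^{-1}\log(2\ell/\varepsilon))$. Both bounds hold for every arrangement, and neither rank depends on the dimension.

Finally, we construct $m$ hyperplanes on which P-CRM stops after one step from almost every point, while every choice of weights leaves more than $m-\sqrt{2m}$ modes that barely contract. The number $m-1$ is therefore asymptotically optimal.
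\end{abstract}

\section{Introduction}

We work in $\RR^n$ with its Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $U_1,\dots,U_m$ be affine subspaces whose intersection $S$ is neither empty nor all of $\RR^n$. Write $P_C$ for the projection onto an affine subspace $C$, and $R_C=2P_C-\mathrm{Id}$ for the reflection. The problem considered is
\begin{equation}
\text{given } x_0\in\RR^n,\ \text{compute } s^\star=P_S(x_0). \tag{LBAP}
\end{equation}

Barros, Behling, Guigues and Santos \cite{BBGS} compare two parallel methods for (LBAP). The first is their Framework for the Simultaneous Projection Method (F-SPM), which contains Cimmino's method. It repeats the step
\begin{equation}\label{step}
x\mapsto x+\sum_{i=1}^m w_i\,(P_{U_i}(x)-x)
\end{equation}
with fixed weights $w_i>0$ of sum at most one. The second, P-CRM, is a parallel version of the Circumcentered Reflection Method (CRM) \cite{CRM}. It takes $x_{k+1}$ to be the circumcenter of $x_k,R_{U_1}(x_k),\dots,R_{U_m}(x_k)$. This amounts to choosing, at each iteration, the best real weights in \eqref{step}. Hence a step of P-CRM is never worse than a step of F-SPM \cite[Proposition 3.7]{BBGS}. We ask how far this comparison can be improved in favor of P-CRM.

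A lower bound for the worst starting point would not answer the question. It is observed in \cite{BBGS} that, for hyperplanes, P-CRM stops after one step from every point outside their union. For two lines meeting at an acute angle $\alpha$, a start on one of the lines gives the rate $\cos\alpha$, while almost every start gives the rate $0$. A meaningful lower bound must therefore survive the removal of a null set.

Two definitions are needed. Let $E$ be the orthogonal complement of the direction of $S$, and let $d=\dim E$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros.

\begin{definition}
For $w\in\RR^m$, $T_w$ is the symmetric operator on $E$ by which the step \eqref{step} acts on the error $x-P_S(x)$.
\end{definition}

\begin{definition}
The \emph{deflated rates} and the \emph{deflated mean errors} are
\[
\beta_j=\inf_{w\in\RR^m}\sigma_j(T_w),\qquad
\gamma_{\ell,j}=\inf_{w^1,\dots,w^\ell\in\RR^m}
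\Big(\frac1d\sum_{i>j}\sigma_i(T_{w^\ell}\cdots T_{w^1})^2\Big)^{1/2}.
\]
\end{definition}

Thus $\beta_1$ is the best rate of fixed real weights, and $\beta_{j+1}$ is their best rate once the $j$ slowest eigenvectors are removed. Likewise, $\gamma_{\ell,0}$ is the least root-mean-square relative error, over uniformly random directions, of $\ell$ steps with weights chosen in advance. By the Eckart--Young theorem, $\gamma_{\ell,j}$ is the same quantity when a correction of rank $j$ may be added to the product.

Our contributions are the following.

\medskip
\noindent\textbf{Generic starting points.} Let $\ess$ be the essential supremum of the one-step contraction factor of P-CRM. The argument of \cite{BBGS} gives $\ess\le\beta_1$. We prove that, for every arrangement,
\[
\beta_m\le\ess\le\beta_1 .
\]
For $0\le\theta<\beta_m$, there is a nonempty open set of starting points from which every iteration has contraction factor above $\theta$ (Theorem \ref{generic}).

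\medskip
\noindent\textbf{Random starting points.} Suppose that $x_0-s^\star$ has a uniformly distributed direction in $E$. Let $x_\ell$ be obtained by $\ell$ steps \eqref{step}, with weights that may depend in any way on $x_0$ and $s^\star$. We prove that, with probability at least $1-\exp(-\ell m)$,
\[
\|x_\ell-s^\star\|\ge(1-\varepsilon)\,\gamma_{\ell,j}\,\|x_0-s^\star\|
\]
for an explicit $j=O(\ell m\varepsilon^{-1}\log(2\ell/\varepsilon))$ (Theorem \ref{random}).

\medskip
\noindent\textbf{Sharpness.} For all $m\ge2$ and $\delta\in(0,1)$ we construct $m$ hyperplanes with $\ess=0$ and $\beta_j\ge1-\delta$ for some $j>m-\sqrt{2m}$ (Theorem \ref{sharp}). So P-CRM can indeed gain almost one mode per subspace.

\medskip
Exact rates are known for simultaneous projections \cite{RZ}, for weighted Cimmino iterations on square systems \cite{Sharma}, and for sequential CRM on two subspaces when it starts in one of them \cite{BC}. The last paper explicitly leaves P-CRM aside. We know of no earlier lower bound for P-CRM on general arrangements.

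The gap between adaptive and fixed weights resembles that between worst-case and ideal GMRES \cite{Toh,FLT}. In \cite{FLT}, a worst-case vector is shown to be a singular vector of its residual matrix, and in an example it belongs to the second singular value. Our first bound comes from a statement about arbitrary matrices, Proposition \ref{pencil}. Its case of zero error is a form of the classical theorem on locally linearly dependent operators \cite{Amitsur,BS,dSP}. If its hypothesis were assumed at every point, a bound of this kind would follow from the index theory of quadratic maps \cite{AS,AL}. The new feature is that the hypothesis is needed only almost everywhere, with no loss in the constant.

The paper is organized as follows. Section \ref{sec:setup} writes both methods in terms of the error. Sections \ref{sec:generic} and \ref{sec:random} treat generic and random starting points. Section \ref{sec:sharp} contains the examples.

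\section{Weighted projections and P-CRM}\label{sec:setup}

Let $Q_i$ be the orthogonal projector onto the normal space of $U_i$. These normal spaces span $E$. We regard $Q_i$ as an operator on $E$, so that $Q_1+\dots+Q_m$ is positive definite. For $e=x-P_S(x)$ we have $x-P_{U_i}(x)=Q_ie$. Hence \eqref{step} preserves $P_S(x)$, and
\[
T_w=I-\sum_{i=1}^m w_iQ_i .
\]
As $w$ ranges over $\RR^m$, the point \eqref{step} ranges over
\[
W_x=\operatorname{aff}\{x,R_{U_1}(x),\dots,R_{U_m}(x)\}.
\]
By \cite[Lemma 3.1]{BBGS}, the circumcenter is the point of $W_x$ closest to $P_S(x)$. The errors $e_k=x_k-s^\star$ of P-CRM therefore satisfy $e_{k+1}=C(e_k)$, where $C(e)$ is the component of $e$ orthogonal to $\spn\{Q_1e,\dots,Q_me\}$. For $e\ne0$ put
\begin{equation}\label{rho}
\rho(e)=\frac{\|C(e)\|}{\|e\|}=\min_{w\in\RR^m}\frac{\|T_we\|}{\|e\|},
\qquad \ess=\operatorname*{ess\,sup}_{e\in E}\rho(e).
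\end{equation}

The next lemma turns a bound on one step into a bound on all later steps. The argument is the one used for cross iterations in \cite[Section 2]{FLT}.

\begin{lemma}\label{mono}
If $C(e)\neq0$, then $\rho(C(e))\ge\rho(e)$.
\end{lemma}

\begin{proof}
Let $e'=C(e)$. For each $i$ we have $\langle Q_ie',e\rangle=\langle e',Q_ie\rangle=0$. Since $C(e')-e'$ is a combination of the $Q_ie'$, it follows that
\[
\langle C(e'),e\rangle=\langle e',e\rangle=\|e'\|^2 .
\]
The Cauchy--Schwarz inequality gives $\|C(e')\|/\|e'\|\ge\|e'\|/\|e\|$.
\end{proof}

\section{A lower bound for generic starting points}\label{sec:generic}

In this section $A_0,A_1,\dots,A_m$ are real $d\times d$ matrices, with $A_1,\dots,A_m$ not all zero. Set
\[
M_w=A_0-\sum_{i=1}^m w_iA_i,\qquad L(u)=\spn\{A_1u,\dots,A_mu\},\qquad g=\max_u\dim L(u).
\]
Let $\Omega=\{u:\dim L(u)=g\}$. Its complement is a proper algebraic set, so $\Omega$ is open, dense and of full measure. The function $u\mapsto\min_w\|M_wu\|$ is the distance from $A_0u$ to $L(u)$, and it is continuous on $\Omega$. P-CRM corresponds to $A_0=I$ and $A_i=Q_i$.

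\subsection{Preliminary results}

The supremum of $\rho$ over $\Omega$ need not be attained, so we cannot simply apply second-order conditions at a maximizer. Instead we compute one homology group in two ways. All homology has coefficients in $\ZZ_2$. We use the following facts from \cite[Sections 2.8, 9.2, 9.3 and 11.3]{BCR}.
\begin{itemize}
\item A semialgebraic set has the same dimension as its Zariski closure. A proper algebraic subset of an irreducible algebraic set has smaller dimension.
\item A compact semialgebraic set is a neighborhood retract. It can be triangulated so that finitely many given semialgebraic subsets are unions of open simplices.
\item In such a triangulation of a compact real algebraic set of dimension $\nu$, the sum of all $\nu$-simplices is a cycle modulo $2$.
\end{itemize}

The first lemma shows that the generic points alone produce a nonzero homology class. Let
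\[
Z=\{(u,v)\in\Sph^{2d-1}: v\perp L(u)\},\qquad Z^\circ=\{(u,v)\in Z: u\in\Omega\}.
\]

\begin{lemma}\label{cycle}
If $X$ is a closed semialgebraic set with $Z^\circ\subset X\subset Z$, then $H_{2d-1-g}(X)\ne0$.
\end{lemma}

\begin{proof}
The pairs $(u,v)$ with $u\in\Omega$ and $v\perp L(u)$ form a vector bundle of rank $d-g$ over $\Omega$, and this set is invariant under positive scaling. Thus $Z^\circ$ is a nonempty manifold of dimension $\nu=2d-1-g$. The set $Z$ is algebraic. So is $Z\setminus Z^\circ$, which is cut out by the $g\times g$ minors of $[A_1u,\dots,A_mu]$.

Let $Y\subset Z$ be the Zariski closure of $Z^\circ$. It has dimension $\nu$. By minimality, no irreducible component of $Y$ lies in $Z\setminus Z^\circ$. Hence $\dim(Y\setminus Z^\circ)<\nu$.

Triangulate $Z$ compatibly with $X$, $Y$ and $Z^\circ$. The sum of the $\nu$-simplices of $Y$ is a nonzero cycle. The interiors of these simplices lie in $Z^\circ$, so the cycle lies in the closed set $X$. Since $Z^\circ$ is open in $Z$ and has dimension $\nu$, none of these simplices is a face of a $(\nu+1)$-simplex. The cycle is therefore not a boundary.
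\end{proof}

The second lemma shows that many positive eigenvalues force homology to vanish. Part (i) is a vanishing statement of the kind given by the spectral sequence of Agrachev and Lerario \cite{AL}. We give a direct proof, modeled on the Andreotti--Frankel argument \cite[\S7]{Milnor}, which also yields part (ii). Quadratic forms are identified with symmetric matrices.

\begin{lemma}\label{morse}
Let $q_0,\dots,q_m$ be quadratic forms on $\RR^N$, let $q=(q_1,\dots,q_m)$, and let
\[
X=\{z\in\Sph^{N-1}: q(z)=0,\ q_0(z)\le0\}.
\]
Suppose that $\tau>0$ and that, for every $w\in\RR^m$, the form $F_w=q_0-\sum_{i=1}^m w_iq_i$ has at least $j$ eigenvalues greater than or equal to $\tau$.
\begin{itemize}
\item[(i)] $H_i(X)=0$ for all $i\ge N-j$.
\item[(ii)] Suppose also that $\RR^N=E_+\oplus E_-$ is an orthogonal decomposition invariant under $q_0,\dots,q_m$. Suppose that $\bar q=q_1+\dots+q_m$ is positive definite on $E_+$ and negative definite on $E_-$. Then $H_i(X)=0$ for all $i\ge N-j-1$.
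\end{itemize}
\end{lemma}

\begin{proof}
We may assume $X\neq\emptyset$. Let $O\subset\Sph^{N-1}$ be an open neighborhood that retracts onto $X$. For $0<\eta<\tau/2$ define
\[
\psi(y)=\sqrt{\eta^2+\|y\|^2/\eta^2}\quad(y\in\RR^m),\qquad
f(z)=q_0(z)+\psi(q(z))\quad(z\in\Sph^{N-1}).
\]
The function $\psi$ has a positive definite Hessian, and $\langle\nabla\psi(y),y\rangle\le\psi(y)$. On $X$ we have $f\le\eta$. On the set $\{f\le2\eta\}$ we have
\[
q_0\le\eta,\qquad \|q\|\le\eta\Big(2\eta+\max_{\Sph^{N-1}}|q_0|\Big).
\]
By compactness we can fix $\eta$ so small that $\{f\le2\eta\}\subset O$. In case (ii) we can also require this set to miss $E_+$ and $E_-$, because $q$ has no zero on their unit spheres.

Let $z$ be a critical point of $f$ with $f(z)\le2\eta$, and put $w=-\nabla\psi(q(z))$. Then $F_wz=\lambda z$, where
\[
\lambda=q_0(z)+\langle\nabla\psi(q(z)),q(z)\rangle\le f(z)<\tau .
\]
The Hessian of $f$ on the sphere, evaluated at $h\perp z$, is
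\begin{equation}\label{hess}
2\big(F_w(h)-\lambda\|h\|^2\big)+\big\langle\nabla^2\psi(q(z))\,Dq(z)h,\ Dq(z)h\big\rangle .
\end{equation}
Let $V$ be spanned by $j$ orthonormal eigenvectors of $F_w$ with eigenvalues at least $\tau$. Then $V\perp z$, and \eqref{hess} is positive definite on $V$.

In case (ii), write $z=a+b$ with nonzero $a\in E_+$ and $b\in E_-$. Both are eigenvectors of $F_w$ for $\lambda$. So is $z'=\|b\|^2a-\|a\|^2b$, which is orthogonal to $z$ and to $V$. Moreover,
\[
D\bar q(z)z'=2\|b\|^2\bar q(a)-2\|a\|^2\bar q(b)>0,
\]
so $Dq(z)z'\ne0$. On $V\oplus\RR z'$ both terms of \eqref{hess} are nonnegative. The first vanishes only on $\RR z'$, where the second is positive definite. Hence \eqref{hess} is positive definite on $V\oplus\RR z'$.

Put $j'=j$ in case (i) and $j'=j+1$ in case (ii). Choose a Morse function $\tilde f$ close to $f$ in the $C^2$ norm, and a regular value $c$ of $\tilde f$ close to $3\eta/2$. Then
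\[
X\subset\{\tilde f\le c\}\subset\{f\le2\eta\}\subset O .
\]
If the approximation is close enough, compactness shows that every critical point of $\tilde f$ in $\{f\le2\eta\}$ is near a critical point of $f$ in that set. Its Morse index is then at most $N-1-j'$. Consequently $\{\tilde f\le c\}$ has the homotopy type of a cell complex of dimension at most $N-1-j'$ \cite[\S3]{Milnor}. Since $X$ is a retract of this set, $H_i(X)=0$ for $i\ge N-j'$.
\end{proof}

Together, the two lemmas allow one choice of weights to replace weights that depend on the point, at the cost of a few singular values.

\begin{proposition}\label{pencil}
Let $r\ge0$, and suppose that $\min_w\|M_wu\|\le r\|u\|$ for almost every $u\in\RR^d$.
\begin{itemize}
\item[(i)] $\inf_w\sigma_{g+1}(M_w)\le r$.
\item[(ii)] If $A_0,\dots,A_m$ are symmetric and $A_1+\dots+A_m$ is positive definite, then $\inf_w\sigma_{g}(M_w)\le r$.
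\end{itemize}
\end{proposition}

\begin{proof}
Let $j=g+1$ in case (i) and $j=g$ in case (ii). Suppose, for a contradiction, that $\tau>0$ and $\sigma_j(M_w)\ge r+\tau$ for all $w$. On $\RR^{2d}$ consider the forms
\[
q_0(u,v)=2\langle v,A_0u\rangle-r(\|u\|^2+\|v\|^2),\qquad q_i(u,v)=2\langle v,A_iu\rangle .
\]
The eigenvalues of $F_w$ are $\pm\sigma_i(M_w)-r$, so at least $j$ of them are greater than or equal to $\tau$. In case (ii), the subspaces $E_\pm=\{(u,\pm u):u\in\RR^d\}$ satisfy the additional hypothesis of Lemma \ref{morse}. In both cases that lemma gives $H_{2d-1-g}(X)=0$, where $X=\{z\in Z:q_0(z)\le0\}$.

By continuity, the hypothesis of the proposition holds at every $u\in\Omega$. Let $(u,v)\in Z^\circ$ and choose $w$ with $\|M_wu\|\le r\|u\|$. Since $v\perp L(u)$,
\[
q_0(u,v)=2\langle v,M_wu\rangle-r(\|u\|^2+\|v\|^2)\le-r(\|u\|-\|v\|)^2\le0 .
\]
Thus $Z^\circ\subset X$, and Lemma \ref{cycle} gives $H_{2d-1-g}(X)\ne0$. This is a contradiction.
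\end{proof}

\begin{remark}
Part (i) is exact for every $m$. Let $b_0,\dots,b_m$ be an orthonormal basis of $\RR^{m+1}$, and take $A_0=\sum_{i\ge1}b_ib_i^T$ and $A_i=b_ib_0^T$. Then $g=m$, and the hypothesis holds with $r=0$ whenever $\langle b_0,u\rangle\ne0$. Yet $\sigma_m(M_w)\ge1$ for all $w$.
\end{remark}

\subsection{The lower bound}

We now return to P-CRM, for which $g=\max_x\dim W_x\le m$.

\begin{theorem}\label{generic}
For any $m$ affine subspaces with $\emptyset\ne S\ne\RR^n$,
\[
\beta_m\le\beta_g\le\ess\le\beta_1 .
\]
For each $\theta$ with $0\le\theta<\beta_g$, there is a nonempty open set of starting points from which P-CRM satisfies
\[
\|x_{k+1}-s^\star\|>\theta\,\|x_k-s^\star\|\qquad\text{for all }k\ge0 .
\]
\end{theorem}

\begin{proof}
The upper bound follows from \eqref{rho}. The lower bound is Proposition \ref{pencil}(ii) with $A_0=I$, $A_i=Q_i$ and $r=\ess$.

If $\theta<\beta_g$, the set $\{e\in\Omega:\rho(e)>\theta\}$ is therefore nonempty. It is open because $\rho$ is continuous on $\Omega$. Its preimage under $x\mapsto x-P_S(x)$ is a nonempty open subset of $\RR^n$. From each point of this preimage, Lemma \ref{mono} gives $\rho(e_k)>\theta$ for all $k$.
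\end{proof}

This restricts how far the one-step property of hyperplanes can extend.

\begin{corollary}
Exactly one of the following holds.
\begin{itemize}
\item[(i)] P-CRM stops after one step from almost every starting point. In this case $\beta_m=0$.
\item[(ii)] From almost every starting point P-CRM never reaches $s^\star$, and its contraction factors form a nondecreasing sequence of positive numbers.
\end{itemize}
\end{corollary}

\begin{proof}
For $e\in\Omega$, we have $\rho(e)=0$ exactly when $\rank[e,Q_1e,\dots,Q_me]\le g$. This algebraic condition holds either everywhere or only on a null set. Apply Theorem \ref{generic} in the first case and Lemma \ref{mono} in the second.
\end{proof}

\section{A lower bound for random starting points}\label{sec:random}

The inequality of Theorem \ref{generic} cannot hold from almost every point, since $\rho$ is small near any nonzero normal vector of a subspace $U_i$. For most starting points, the appropriate comparison is with a mean of singular values.

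\subsection{Preliminary results}

We combine integral geometry with B\'ezout's theorem, a standard pairing in the study of random polynomials \cite{EK}. We use the following two results.

\begin{itemize}
\item \emph{Crofton's formula} \cite{EK,Howard}. Let $\mathcal M$ be a smooth manifold of dimension $\kappa<d$, and let $\Psi:\mathcal M\to\Sph^{d-1}$ be smooth. Let $b_1,\dots,b_\kappa$ be independent standard Gaussian vectors. Almost surely, all common zeros of the functions $\langle b_i,\Psi\rangle$ are nondegenerate. Their expected number is $2\vol(\Psi)/\vol(\Sph^\kappa)$, where $\vol(\Psi)$ is the integral of the Jacobian of $\Psi$.
\item \emph{The bihomogeneous B\'ezout bound} \cite{MS}. Consider $\kappa+p$ polynomial equations in $(\xi,w)\in\mathbb{CP}^\kappa\times\mathbb C^p$. Suppose the $i$th is homogeneous of degree $a_i$ in $\xi$ and has degree at most $a_i'$ in $w$. The number of isolated solutions is at most the coefficient of $s^\kappa t^p$ in $\prod_i(a_is+a_i't)$.
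\end{itemize}

We also use Weyl's inequality: if $\rank(B-B')\le j$, then $\sigma_i(B)\ge\sigma_{i+j}(B')$ for all $i$. For a matrix $H$ with $\kappa$ columns, write $V(H)=\det(H^TH)^{1/2}$.

\begin{lemma}\label{volume}
Let $B$ be a $d\times d$ matrix and $H$ a $d\times\kappa$ standard Gaussian matrix. Then
\[
\EE\,V(BH)\ge\Big(\sum_{i>\kappa}\sigma_i(B)^2\Big)^{\kappa/2}.
\]
\end{lemma}

\begin{proof}
Let $h_1,\dots,h_\kappa$ be the columns of $H$. Then $V(BH)=\prod_j\|B_jh_j\|$, where $B_j$ is $B$ followed by the projection onto $\spn\{Bh_1,\dots,Bh_{j-1}\}^\perp$. Condition on $h_1,\dots,h_{j-1}$. By the Gaussian Poincar\'e inequality, the variance of $\|B_jh_j\|$ is at most $\sigma_1(B_j)^2$. Since $\rank(B_j-B)\le\kappa-1$, its conditional mean satisfies
\[
\big(\EE\|B_jh_j\|\big)^2\ge\sum_{i\ge2}\sigma_i(B_j)^2\ge\sum_{i>\kappa}\sigma_i(B)^2 .
\]
Integrating over $h_\kappa,\dots,h_1$ in turn proves the claim.
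\end{proof}

The next proposition is the average-case counterpart of Proposition \ref{pencil}. It allows polynomial dependence on the parameters, which is what several steps require.

\begin{proposition}\label{moment}
Let $p,\ell,\kappa\ge1$ be integers. Let $M_w$ be a real $d\times d$ matrix whose entries are polynomials of degree at most $\ell$ in $w\in\RR^p$. Suppose that $\gamma>0$ and
\[
\sum_{i>p+\kappa+1}\sigma_i(M_w)^2\ge d\gamma^2\qquad\text{for all }w .
\]
Put $\mu(u)=\inf_w\|M_wu\|$. If $u$ is uniformly distributed on $\Sph^{d-1}$, then
\[
\EE\,\mu(u)^{-\kappa}\le\Delta\,\gamma^{-\kappa},\qquad\text{where }\ \Delta=(2\ell)^p\binom{p+\kappa}{p}.
\]
\end{proposition}

\begin{proof}
The hypothesis implies $d\ge\rank M_w>p+\kappa+1$ for all $w$.

\emph{Step 1: regularization.} For $\eta\in\{1,\frac12,\frac13,\dots\}$ and $c\in\RR^p$, let
\[
\phi(x,w)=\|M_wx\|^2+\eta\|x\|^2\|w-c\|^2 .
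\]
For $x\ne0$, the critical points of $\phi(x,\cdot)$ are the preimages of $c$ under the map
\[
w\mapsto w+\frac{\nabla_w\|M_wx\|^2}{2\eta\|x\|^2}.
\]
They are all nondegenerate when $c$ is a regular value. By the theorems of Sard and Fubini, we can fix $c$ so that this holds for every $\eta$ and almost every $x$.

Fix $\eta$. By the implicit function theorem, the pairs $(x,w)$ for which $w$ is a nondegenerate critical point form a set that is locally the graph of a smooth function $w(x)$. Countably many such graphs cover it. On each of them, the map $y(x)=M_{w(x)}x$ satisfies
\begin{equation}\label{lowrank}
\rank\big(Dy(x)-M_{w(x)}\big)\le p .
\end{equation}
In particular $Dy$ never vanishes, so $y$ vanishes only on a null set.

Let $\mathcal C_\eta(x)$ be the set of nondegenerate critical points $w$ with $M_wx\ne0$. We have shown that, for almost every $x$, it contains all critical points. In particular, it contains a global minimizer of the coercive function $\phi(x,\cdot)$.

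\emph{Step 2: slicing.} Fix a $d\times(\kappa+1)$ matrix $G$ and define
\[
\mathcal M=\{(\xi,w):\xi\in\Sph^\kappa,\ w\in\mathcal C_\eta(G\xi)\},\qquad
\Psi(\xi,w)=\frac{M_wG\xi}{\|M_wG\xi\|}.
\]
The set $\mathcal M$ is a manifold that is locally a graph over $\Sph^\kappa$. A common zero of the functions $\langle b_i,\Psi\rangle$ solves the system
\[
\nabla_w\phi(G\xi,w)=0,\qquad \langle b_i,M_wG\xi\rangle=0\quad(i=1,\dots,\kappa).
\]
The Hessian $\nabla^2_w\phi$ is invertible on $\mathcal M$. At a nondegenerate zero, the Jacobian of the whole system is therefore invertible, and we obtain an isolated solution in $\mathbb{CP}^\kappa\times\mathbb C^p$.

The first $p$ equations have degree $2$ in $\xi$ and at most $2\ell$ in $w$. The others have degree $1$ in $\xi$ and at most $\ell$ in $w$. The coefficient of $s^\kappa t^p$ in $(2s+2\ell t)^p(s+\ell t)^\kappa$ is $\Delta$. Counting both signs of $\xi$, there are at most $2\Delta$ nondegenerate zeros. Crofton's formula now gives $\vol(\Psi)\le\Delta\vol(\Sph^\kappa)$.

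To write this out, let the columns of $\Xi_\xi$ be an orthonormal basis of $\xi^\perp$. For $w\in\mathcal C_\eta(x)$, let $B(x,w)$ be $Dy(x)$ followed by the projection onto $y(x)^\perp$, computed on the graph through $(x,w)$. The differential of $y/\|y\|$ is $B/\|y\|$. Hence
\begin{equation}\label{slice}
\frac1{\vol(\Sph^\kappa)}\int_{\Sph^\kappa}\ \sum_{w\in\mathcal C_\eta(G\xi)}
\frac{V\big(B(G\xi,w)\,G\,\Xi_\xi\big)}{\|M_wG\xi\|^\kappa}\,d\xi\le\Delta .
\end{equation}

\emph{Step 3: averaging.} Take $G$ standard Gaussian. For each $\xi$, the vector $x=G\xi$ and the matrix $H=G\,\Xi_\xi$ are independent and standard Gaussian. By \eqref{lowrank}, $\rank(B(x,w)-M_w)\le p+1$. Lemma \ref{volume} and Weyl's inequality therefore give
\[
\EE_H V(B(x,w)H)\ge(d\gamma^2)^{\kappa/2}.
\]
Taking expectations in \eqref{slice}, we obtain
\[
\EE\sum_{w\in\mathcal C_\eta(x)}\|M_wx\|^{-\kappa}\le\Delta\,(d\gamma^2)^{-\kappa/2}.
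\]

If $w_\eta$ minimizes $\phi(x,\cdot)$, then $\|M_{w_\eta}x\|^2\le\phi(x,w)$ for every $w$. Thus $\|M_{w_\eta}x\|\to\mu(x)$ as $\eta\to0$. By Step 1 and Fatou's lemma,
\[
\EE\,\mu(x)^{-\kappa}\le\Delta\,(d\gamma^2)^{-\kappa/2}.
\]
Finally, $\mu(x)=\|x\|\,\mu(u)$, where $u=x/\|x\|$ is uniform and independent of $\|x\|$. Jensen's inequality gives $\EE\|x\|^{-\kappa}\ge d^{-\kappa/2}$, and the result follows.
\end{proof}

\subsection{The lower bound}

Call a sequence $x_0,\dots,x_\ell$ \emph{admissible} if $x_{k+1}\in W_{x_k}$ for each $k<\ell$. P-CRM, F-SPM and their relaxed and extrapolated versions all generate admissible sequences.

\begin{theorem}\label{random}
Consider any $m$ affine subspaces with $\emptyset\ne S\ne\RR^n$. Suppose that the direction of $x_0-P_S(x_0)$ is uniformly distributed on the unit sphere of $E$. Let $\ell\ge1$ and $0<\varepsilon<1$, and put
\[
K=1+\Big\lceil\frac2\varepsilon\log\frac{11\ell}{\varepsilon}\Big\rceil,\qquad j=(K+1)\ell m+1 .
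\]
With probability at least $1-\exp(-\ell m)$, every admissible sequence starting at $x_0$ satisfies
\[
\|x_\ell-s^\star\|\ge(1-\varepsilon)\,\gamma_{\ell,j}\,\|x_0-s^\star\| .
\]
On the same event, P-CRM satisfies, for all $k\ge\ell$,
\[
\|x_{k+1}-s^\star\|\ge\big((1-\varepsilon)\gamma_{\ell,j}\big)^{1/\ell}\,\|x_k-s^\star\| .
\]
\end{theorem}

\begin{proof}
We may assume $\gamma_{\ell,j}>0$. An admissible sequence has $x_\ell-s^\star=M_w(x_0-s^\star)$ for some $w=(w^1,\dots,w^\ell)$, where $M_w=T_{w^\ell}\cdots T_{w^1}$. This matrix is a polynomial of degree at most $\ell$ in $p=\ell m$ variables.

Apply Proposition \ref{moment} with $\kappa=Kp$ and $\gamma=\gamma_{\ell,j}$. By Markov's inequality, the probability that $\mu(u)<(1-\varepsilon)\gamma$ is at most
\[
(2\ell)^p\binom{(K+1)p}{p}(1-\varepsilon)^{Kp}
\le\exp\Big(p\big[\log(2\ell)+1+\log(K+1)-\varepsilon K\big]\Big).
\]
Using $\log t\le t-1$ at $t=\varepsilon(K+1)/2$, the bracket is at most
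\[
\log\frac{4\ell}{\varepsilon}-\frac{\varepsilon(K-1)}2\le\log\frac4{11}<-1 .
\]
This proves the first assertion. By Lemma \ref{mono}, each later contraction factor of P-CRM is at least the geometric mean of the first $\ell$ factors. This proves the second.
\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

We now show that almost $m$ modes must be removed. The dimension count below is the one behind Ledermann's bound in factor analysis \cite{Ledermann,Shapiro}. By itself it limits only the multiplicity of the eigenvalue $0$ of $T_w$. A graded choice of normals extends the limit to a whole interval of eigenvalues.

\begin{theorem}\label{sharp}
Let $m\ge2$ and $0<\delta<1$, and let $c$ be the largest integer with $c(c+1)/2\le m$. There are $m$ hyperplanes in $\RR^m$ with the following properties.
\begin{itemize}
\item[(i)] P-CRM stops after one step from every point outside their union, so $\ess=0$.
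\item[(ii)] For every $w\in\RR^m$, at least $m-c>m-\sqrt{2m}$ eigenvalues of $T_w$ have modulus at least $1-\delta$. Hence $\beta_{m-c}\ge1-\delta$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $U_i=a_i^\perp$, where $a_1,\dots,a_m$ are the columns of an invertible matrix $A$. If $e$ lies in no $U_i$, the vectors $Q_ie$ span $\RR^m$, which gives (i). We have $\sum_i w_iQ_i=AWA^T$ with $W$ diagonal. Put $H=A^{-1}A^{-T}$. Every positive definite matrix $H$ arises in this way.

Suppose that (ii) fails for some $w$. Then $AWA^T$ has $c+1$ orthonormal eigenvectors with eigenvalues in $[\delta,2]$. Let $B$ agree with $AWA^T$ on their span and with the identity on its orthogonal complement. The matrix $H'=A^{-1}BA^{-T}$ then satisfies
\begin{equation}\label{interval}
\delta H\preceq H'\preceq2H ,
\end{equation}
and $H'-W$ has nullity at least $c+1$.

Consider all sums of a diagonal matrix and a symmetric matrix of nullity at least $c+1$. They form a semialgebraic set of dimension at most
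\[
m+\binom{m+1}2-\binom{c+2}2<\binom{m+1}2 .
\]
Hence some nonzero polynomial $f$ on symmetric matrices vanishes on this set, and in particular $f(H')=0$. The polynomial $f$ depends only on $m$. It therefore suffices to find $H\succ0$ such that $f$ has no zero $H'$ satisfying \eqref{interval}.

For unit lower triangular $L$ and diagonal $D$, expand
\[
f(LDL^T)=\sum_\alpha f_\alpha(L)\,D^\alpha
\]
in monomials of the diagonal entries of $D$. Not all $f_\alpha$ are zero, because every positive definite matrix has the form $LDL^T$. Choose integers $0<\nu_1<\dots<\nu_m$ such that the numbers $\langle\nu,\alpha\rangle$ with $f_\alpha\not\equiv0$ are distinct. Let $\alpha^*$ give the smallest of them, and choose $L_0$ with $f_{\alpha^*}(L_0)\ne0$. For $t>0$ set
\[
\Lambda=\operatorname{diag}(t^{\nu_1},\dots,t^{\nu_m}),\qquad H=L_0\Lambda^2L_0^T .
\]

Any $H'$ satisfying \eqref{interval} equals $L_0\Lambda B'\Lambda L_0^T$ with $\delta I\preceq B'\preceq2I$. Factor $B'=L_1D_1L_1^T$ with $L_1$ unit lower triangular. The diagonal entries of $D_1$ lie in $[\delta,2]$, and $L_1$ is bounded in terms of $\delta$ and $m$. Then $H'=LDL^T$ with
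\[
L=L_0\,\Lambda L_1\Lambda^{-1},\qquad D=\Lambda^2D_1 .
\]
Below the diagonal, the entries of $\Lambda L_1\Lambda^{-1}$ are $t^{\nu_i-\nu_j}(L_1)_{ij}$ with $\nu_i>\nu_j$. Thus $L\to L_0$ as $t\to0$, uniformly in $B'$, and
\[
t^{-2\langle\nu,\alpha^*\rangle}f(H')=f_{\alpha^*}(L_0)\,D_1^{\alpha^*}+o(1)
\]
uniformly in $B'$. The main term is bounded away from zero. For small $t$, the matrix $H$ has the required property.
\end{proof}

In this example $\gamma_{1,j}>0$ for all $j<m-c$, while the error of P-CRM after one step is almost surely zero. So for $\ell=1$ and fixed $\varepsilon$, the rank in Theorem \ref{random} also has the optimal order $m$.

\begin{remark}[The constants]
Replace each $U_i$ by its $N$-fold Cartesian power, as happens for a linear system with $N$ right-hand sides. Every singular value is then repeated $N$ times. For $N\ge m$ we get $\beta_m=\beta_1$, so all the inequalities in the first assertion of Theorem \ref{generic} are equalities. Also $\gamma_{\ell,j}^2\ge(1-j/N)\gamma_{\ell,0}^2$. For large $N$, the bound of Theorem \ref{random} is thus, up to the factor $1-\varepsilon$, close to the root-mean-square error of the best fixed schedule.
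\end{remark}

\begin{remark}[The weights]
The comparison must allow weights outside the range used by F-SPM. Take three distinct lines through the origin of $\RR^2$, within a small angle $\alpha$ of each other, and form their $N$-fold powers. The three projectors span the symmetric $2\times2$ matrices. Hence $T_w=0$ for some real $w$, and P-CRM always stops after one step. Testing on the first line shows that every F-SPM operator has $N$ eigenvalues greater than or equal to $\cos^2\alpha$. Here $m=3$ and $N$ is arbitrary.
\end{remark}

\section{Concluding Remarks}

The comparison in \cite{BBGS} has a converse. P-CRM finds suitable real weights without being told them. Beyond that, its guaranteed contraction factor gains no more than the removal of $m-1$ modes, even when a null set of starting points is ignored. From a random start, every rule for adapting the weights is subject to a similar limit, with a rank that does not grow with the dimension.

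Two quantitative questions remain open. First, let $j(m)$ be the least $j$ such that $\ess\ge\beta_{j+1}$ for all arrangements of $m$ subspaces. We have proved $m-\sqrt{2m}<j(m)\le m-1$ for $m\ge2$, but have not determined $j(m)$ for $m\ge3$. Second, we do not know whether the dependence on $\ell$ and $\varepsilon$ in Theorem \ref{random} is optimal.

\end{document}
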